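# Testing Graph Partition Properties by Multiplicative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the General Graph Partition theorem of Goldreich, Goldwasser and Ron. The theorem concerns graphs whose vertices can be divided into $k$ parts subject to given bounds on the part sizes and on the numbers of edges between the parts. It asserts that every such class is testable with a number of queries independent of the size of the graph, and that an approximate partition can be found in linear time.

In our proof, each vertex chooses its own part by applying the multiplicative weights rule to its adjacencies with a few random vertices. The central step is the three-line regret bound for this rule, averaged over the vertices. The resulting query and time bounds meet or improve the original ones for every $k$. In particular, the tester makes $\tilde O(k^2)\cdot\epsilon^{-6}\log^2(1/\delta)$ queries.

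# Chapter 1. Introduction

This paper concerns the following problem.

> We are given an interval for the size of each of $k$ parts, and an interval for the number of edges between each pair of parts. By querying a few entries of the adjacency matrix of a graph $G$, decide whether $G$ has a partition that respects all the intervals or is far from every graph that has one. In the first case, find a partition that nearly respects them.

Colorability, Clique, Max-Cut and Bisection can all be put in this form.

**The parameters.** Besides $k$, the problem involves the number of vertices $N$, a distance parameter $\epsilon$ and an error probability $\delta$. We measure both queries and running time.

## 1.1 Testing Partition Properties

Goldreich, Goldwasser and Ron [GGR96, Theorems 3.11 and 3.12] solved both halves of the problem. Their bounds and ours are listed below, with $\lambda=\log(k/\epsilon\delta)$. Up to the constants in the $O$-notation, each of ours is at most theirs for every $k\ge1$.

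| | [GGR96] | This paper |
|---|---|---|
| Tester, queries | $(O(k^2)/\epsilon)^{k+5}\,k\lambda^2$ | $O(k^2\log(2k)\,\epsilon^{-6}\log^2(1/\delta))$ |
| Tester, time | $\exp((O(k^2)/\epsilon)^{k+1}k\lambda)$ | $(2k)^{O(k^2/\epsilon^2)}\operatorname{polylog}(1/\delta)$ |
| Partitioning, setup time | $\exp((O(1)/\epsilon)^{k+1}k\lambda)$ | $(2k)^{O(k/\epsilon^2)}\operatorname{polylog}(1/\delta)$ |
| Partitioning, time per vertex | $O(\lambda/\epsilon^2)$ | $O(\log(2k)/\epsilon^2)$ |

**Our techniques.** We keep the outer frame of [GGR96], which is related to the exhaustive sampling of [AKK95]. A first sample, together with an exhaustive guess, defines a short list of candidate partitions. A second sample estimates the densities of all the candidates. The difficulty is to show that every partition of the graph is imitated by some candidate.

The original proof rebuilds the unknown partition one block of vertices at a time. It clusters each block by degree vectors, guesses how every cluster is divided, and tracks the errors through a sequence of hybrid partitions. It must then show that dividing the clusters of the sample agrees with dividing those of the graph.

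We replace all of this by two steps.

1. Two partitions have nearly the same densities if a typical vertex has nearly the same numbers of neighbors and non-neighbors in corresponding parts.
2. Whenever a random vertex sees a discrepancy in these numbers, all vertices adjust their weights to reduce it. The regret bound shows that the average discrepancy soon becomes small.

The only outside result used for the query bound is Hoeffding's inequality. As in [GGR96], the tester ends with a numerical check that does not involve the graph, and its implementation is left to an appendix.

## 1.2 Other Related Work

**The general partition problem.** Fischer, Matsliah and Shapira [FMS10] extended the theorem to hypergraphs and improved its query complexity. Nakar and Ron [NR18] allowed constraints on relative densities. Shapira and Stagni [SS24] proved a $\operatorname{poly}(k/\epsilon)$ bound (we rely on the account of their work in [GS25]). Thus polynomial dependence on $k$ is already known, and our contribution is the proof.

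**Sampling for dense optimization.** Another approach uses the cut decomposition of Frieze and Kannan [FK99], combined with sampling theorems for the cut norm and for linear programs [AFKK03]. Mathieu and Schudy [MS08] gave a greedy argument for Max-Cut. Recently, Bender and Krauthgamer [BK26] and Bei and Wu [BW26] obtained the optimal sample size $O(\epsilon^{-2})$ for Max-Cut and for dense constraint satisfaction, respectively. Their proofs combine a minimax or comparison argument with symmetrization and contraction inequalities. These sampling results concern the optimum of a single objective, whereas here many constraints must hold at once.

**Ideas taken from elsewhere.** The update rule and its regret bound are due to Littlestone and Warmuth [LW94] and Freund and Schapire [FS97]. Passing from regret on random inputs to expected error is the standard online-to-batch argument (see [CCG04]).

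Building a simple imitation of a complicated object by repeated corrections against distinguishers goes back to [FK99] and to Trevisan, Tulsiani and Vadhan [TTV09]. Vadhan and Zheng [VZ13] give a version with multiplicative updates. These are the closest antecedents of our main lemma. Carenini and Seth [CS26] use this principle in graph testing, to describe a repaired graph by short labels before applying a subsampling theorem.

Neighborhoods of random vertices are used for regularization in [Ish06]. Claim 2.2.1 is the usual device of changing one argument of a bilinear form at a time, which also appears in [BK26]. Claim 2.2.2 is the editing step of [GGR96], stated for variation distance.

# Chapter 2. General Definitions and Observations

## 2.1 Definitions

Graphs are simple and undirected, with vertex set $V=[N]$. The input graph $G$ is accessed by queries to its adjacency matrix $A$. The distance between two graphs is the fraction of the $N^2$ entries in which their matrices differ. A *tester* for a class accepts each member with probability at least $1-\delta$. It rejects, with probability at least $1-\delta$, each graph at distance more than $\epsilon$ from all members. Here $0<\epsilon<1$ and $0<\delta<1/2$. Operations on vertex names take unit time.

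The variation distance between two distributions is
$$\|P-Q\|=\max_B\,\bigl(P(B)-Q(B)\bigr)=\tfrac12\sum_\omega|P(\omega)-Q(\omega)|.$$

A *partition* is a map $f:V\to[k]$. A *fractional partition* $p$ assigns to each vertex $v$ a distribution $p(v,\cdot)$ on $[k]$. We regard partitions as special fractional partitions.

**Definition 2.1.1** (profiles): *The* profile *of a partition $f$ of $G$, denoted $P^G_f$ or $P_f$, is the distribution of $(f(u),f(v),A(u,v))$ for independent uniform $u,v\in V$. It is a distribution on $\Omega=[k]^2\times\{0,1\}$.*

**Definition 2.1.2** (views): *The* view *of a fractional partition $p$ from a vertex $u$, denoted $D^u_p$, is the distribution of $(j,A(u,v))$, where $v$ is uniform and $j$ is drawn from $p(v,\cdot)$. With $u$ uniform, we put*
$$d(p,q)=\mathbb E_u\,\|D^u_p-D^u_q\|.$$

Note that $d$ satisfies the triangle inequality.

**Partition properties.** A parameter set $\Phi$ gives a lower and an upper bound on each of the quantities
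$$|V_i|/N\qquad\text{and}\qquad|E(V_i,V_j)|/N^2\qquad(i,j\in[k]),$$
where $V_i=f^{-1}(i)$ and each edge is counted in both directions. These quantities are probabilities under $P_f$. The first is the probability that the first coordinate is $i$, and the second is the probability of $\{(i,j,1),(j,i,1)\}$.

Accordingly, a distribution on $\Omega$ *obeys $\Phi$ up to $\alpha$* if the probability of each of these events is within $\alpha$ of its interval. It *obeys* $\Phi$ if this holds with $\alpha=0$. We use the same terms for a partition, referring to its profile.

When stating running times we assume that each bound in $\Phi$ has $O(\log(2k/\epsilon))$ bits, which includes the precision assumed in [GGR96]. Longer bounds cost a factor polynomial in their length.

**Integrality.** The class $\mathcal{GP}_\Phi$ consists of the graphs having a *legal* partition. In the *strict reading*, a partition is legal if it obeys $\Phi$. Membership then depends on divisibility properties of $N$.

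In [GGR96] such issues are set aside by allowing a few vertices to be split, and the tester works with real "admissible" densities. Edge counts raise the same issues (take $k=1$ and density exactly $1/3$), so we make the allowance for rounding explicit. Call a distribution on $\Omega$ *admissible* if it obeys $\Phi$, its first two coordinates are independent, and it is invariant under exchanging them. In the *rounded reading*, a partition is legal if its profile is within $4k/N$ of an admissible distribution.

Our analysis applies to both readings, and Section 3.5 covers split vertices. In either reading, $\mathcal K$ denotes the set of profiles of legal partitions of $N$-vertex graphs. It depends only on $\Phi$ and $N$.

## 2.2 Two Observations

**Close views give close profiles.**

**Claim 2.2.1** *For any two partitions $f,g$ of $G$, we have $\|P_f-P_g\|\le2\,d(f,g)$.*

**Proof:** Let $Q$ be the distribution of $(f(u),g(v),A(u,v))$. Conditioned on $u$, the triples defining $P_f$ and $Q$ have the same constant first coordinate, and their other coordinates are distributed as $D^u_f$ and $D^u_g$. Averaging over $u$ gives $\|P_f-Q\|\le d(f,g)$. Conditioning on $v$ instead, and using the symmetry of $A$, gives $\|Q-P_g\|\le d(f,g)$. ∎

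**Close profiles give close graphs.**

**Claim 2.2.2** *If $G$ has a partition $g$ whose profile is within $\alpha$ of $\mathcal K$, then $G$ is within distance $3\alpha$ of $\mathcal{GP}_\Phi$.*

**Proof:** Let $h$ be a legal partition of an $N$-vertex graph $H$ with $\|P^G_g-P^H_h\|\le\alpha$. Comparing first coordinates gives
$$\sum_i\min\bigl(|g^{-1}(i)|,|h^{-1}(i)|\bigr)\ge(1-\alpha)N.$$
We may therefore rename the vertices of $H$ so that $g$ and $h$ differ on at most $\alpha N$ vertices. Then $\|P^G_h-P^G_g\|\le2\alpha$, and hence $\|P^G_h-P^H_h\|\le3\alpha$.

Let $e_{ij}(\cdot)$ count the ones in the block $h^{-1}(i)\times h^{-1}(j)$ of the adjacency matrix. The last inequality says that
$$\sum_{i,j}|e_{ij}(G)-e_{ij}(H)|\le3\alpha N^2 .$$
For each $i\le j$, add or delete edges of $G$ between parts $i$ and $j$ of $h$ until there are as many as in $H$. The number of matrix entries changed is exactly the sum above. In the resulting graph, $h$ has profile $P^H_h$ and so is legal. ∎

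# Chapter 3. The General Partition Problem

We prove the following two theorems.

**Theorem 3.1** *There is an algorithm that, given any $\Phi$, tests $\mathcal{GP}_\Phi$ using*
$$O\!\left(\frac{k^2\log(2k)\,\log^2(1/\delta)}{\epsilon^6}\right)$$
*non-adaptive queries. This holds in both readings. In the rounded reading, its running time is $(2k)^{O(k^2/\epsilon^2)}\operatorname{polylog}(1/\delta)$.*

**Theorem 3.2** *There is an algorithm that, given $G$, $\Phi$, $\epsilon$ and $\delta$, runs in time*
$$(2k)^{O(k/\epsilon^2)}\operatorname{polylog}(1/\delta)+O\!\left(\frac{\log(2k)}{\epsilon^2}\right)\cdot N$$
*and has the following guarantee. If some partition of $G$ obeys $\Phi$, even only up to $\epsilon/2$, then with probability at least $1-\delta$ the algorithm outputs a partition that obeys $\Phi$ up to $\epsilon$.*

Throughout the chapter,
$$\eta=\frac1{\lceil36/\epsilon\rceil},\qquad T=\left\lceil\frac{2\ln(2k)}{\eta^2}\right\rceil,$$
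and $R$ is the least power of two with $R\ge2k/\eta$.

If $N<2k/\eta^2$, both algorithms read the whole graph and check all $k^N$ partitions. This fits within the stated bounds (Appendix A shows how to check legality in the rounded reading). From now on we assume $N\ge2k/\eta^2$.

## 3.1 High Level Description

**A procedure with an oracle.** Suppose that an oracle knows a partition $f$ which we want to imitate. Each vertex keeps a weight for each part, initially 1. After normalization, these weights form a fractional partition $p$.

In each round we pick a random *probe* vertex $u$. The oracle reveals the set $B$ of pairs $(j,a)$ that are more likely under $D^u_f$ than under $D^u_p$. For example, $(j,1)\in B$ means that $u$ has too few neighbors in part $j$. Each vertex $v$ then multiplies by $1+\eta$ its weight for every part $j$ such that $(j,A(u,v))\in B$.

**Removing the oracle.** The oracle supplies only $2k$ bits in each of $T$ rounds, so we try all possible answers. Once the answers are fixed, the weights of a vertex are determined by its adjacencies to the probes.

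## 3.2 The Candidate Partitions

> **Figure 3.1: Defining the candidates**
>
> 1. Choose probes $u_1,\dots,u_T\in V$, and a seed $r_v\in[R]$ for each vertex $v$, all uniformly and independently.
> 2. For every $0\le t\le T$ and every sequence $B_1,\dots,B_t$ of subsets of $[k]\times\{0,1\}$, define a *candidate* $g$ as follows.
>
>    (a) Give part $j$ at vertex $v$ the weight $(1+\eta)^s$, where $s$ is the number of indices $i\le t$ with $(j,A(u_i,v))\in B_i$. Let $p(v,\cdot)$ be the distribution proportional to these weights.
>
>    (b) *Round* $p$: let $g(v)$ be the least $j$ with $p(v,1)+\dots+p(v,j)\ge r_v/R$.

There are at most $2\cdot4^{kT}$ candidates. They are kept implicit, and a seed is drawn only when it is first needed. The $T$ queries $A(u_1,v),\dots,A(u_T,v)$ and the seed $r_v$ determine $g(v)$ for all candidates $g$ at once.

**Lemma 3.2.1** *Fix any partition $f$ of $G$. With probability at least $1/2$, some candidate $g$ satisfies $\|P_f-P_g\|\le8\eta$.*

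**Proof:** We follow the oracle's answers. Let $p_t$ be the fractional partition defined by $B_1,\dots,B_t$ in Step 2(a), where recursively
$$B_t=\bigl\{(j,a):\ D^{u_t}_f(j,a)>D^{u_t}_{p_{t-1}}(j,a)\bigr\}.$$

Let $y_t(v)$ be the indicator of $(f(v),A(u_t,v))\in B_t$. Let $x_t(v)$ be the probability that $(j,A(u_t,v))\in B_t$ when $j$ is drawn from $p_{t-1}(v,\cdot)$. By the choice of $B_t$,
$$\mathbb E_v\,[\,y_t(v)-x_t(v)\,]=D^{u_t}_f(B_t)-D^{u_t}_{p_{t-1}}(B_t)=\|D^{u_t}_f-D^{u_t}_{p_{t-1}}\|.\tag{3.1}$$

*The regret of one vertex.* Fix $v$. Its total weight starts at $k$ and is multiplied by $1+\eta x_t(v)$ in round $t$. The final weight of part $f(v)$ is at most the final total, so
$$(1+\eta)^{\sum_t y_t(v)}\le k\prod_{t=1}^T\bigl(1+\eta x_t(v)\bigr)\le k\,e^{\eta\sum_t x_t(v)} .$$
Take logarithms, and use $\ln(1+\eta)\ge\eta-\eta^2/2$ and $\sum_t y_t(v)\le T$. This gives
$$\sum_{t=1}^T\bigl(y_t(v)-x_t(v)\bigr)\le\frac{\ln k}{\eta}+\frac{\eta T}{2}\le\eta T.\tag{3.2}$$

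*Averaging.* By (3.1) and (3.2), every choice of probes satisfies
$$\frac1T\sum_{t=1}^T\|D^{u_t}_f-D^{u_t}_{p_{t-1}}\|\le\eta .$$
The probe $u_t$ is uniform and independent of $p_{t-1}$, which is determined by the earlier probes. So the $t$-th term has expectation $\mathbb E\,d(f,p_{t-1})$. Hence there is a fixed index $t<T$ such that $p=p_t$ satisfies
$$\mathbb E\,d(f,p)\le\eta.\tag{3.3}$$

*Rounding.* Let $g$ be the candidate obtained by rounding $p$. Condition on the probes. This fixes $p$, and the values $g(v)$ are then independent, with $|\Pr[g(v)=j]-p(v,j)|\le1/R$.

Fix $u$. Each of the $2k$ numbers $D^u_g(j,a)$ is an average of $N$ independent indicator variables. Its mean $\mu_{j,a}$ is within $1/R$ of $D^u_p(j,a)$, and its variance is at most $\mu_{j,a}/N$. Since the means sum to 1, the Cauchy–Schwarz inequality gives
$$\mathbb E\,\|D^u_g-D^u_p\|\le\frac12\sum_{j,a}\left(\frac1R+\sqrt{\frac{\mu_{j,a}}N}\right)\le\frac12\left(\frac{2k}R+\sqrt{\frac{2k}N}\right)\le\eta .$$

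Thus $\mathbb E\,d(p,g)\le\eta$. Together with (3.3) and Claim 2.2.1, this gives $\mathbb E\,\|P_f-P_g\|\le4\eta$. The lemma follows from Markov's inequality. ∎

## 3.3 The Testing Algorithm

Put
$$\ell=\lceil\log_2(2/\delta)\rceil,\qquad M=2\ell\cdot4^{kT},\qquad m=\left\lceil\eta^{-2}\ln\bigl(2M\cdot4^{k^2}/\delta\bigr)\right\rceil .$$

A *closeness test* takes a distribution on $\Omega$. It must answer yes if the distribution is within $9\eta$ of $\mathcal K$, and no if it is not within $11\eta$ of $\mathcal K$. Since $\mathcal K$ is a finite set computable from $\Phi$ and $N$, such a test needs no queries.

> **Figure 3.2: Testing algorithm for $\mathcal{GP}_\Phi$**
>
> 1. Perform Figure 3.1 independently $\ell$ times, obtaining at most $M$ candidates.
> 2. Choose $m$ pairs $(v,v')\in V^2$ uniformly and independently. For each candidate $g$, compute the empirical distribution $\hat P_g$ of the $m$ triples $(g(v),g(v'),A(v,v'))$.
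> 3. Accept if the closeness test answers yes on some $\hat P_g$. Otherwise reject.

**Claim 3.3.1** *Fix any partition $f$ of $G$. With probability at least $1-\delta$, both of the following hold.*

1. *Every candidate $g$ satisfies $\|\hat P_g-P_g\|\le\eta$.*
2. *Some candidate $g$ satisfies $\|\hat P_g-P_f\|\le9\eta$.*

**Proof:** Condition on all probes and seeds. For each candidate $g$, the $m$ triples are then independent samples from $P_g$. For each of the $4^{k^2}$ sets $B\subseteq\Omega$, Hoeffding's inequality [Hoe63] gives
$$\Pr\bigl[\hat P_g(B)-P_g(B)>\eta\bigr]\le e^{-2\eta^2m}.$$
So Item 1 fails with probability at most $M\cdot4^{k^2}e^{-2\eta^2m}\le\delta/2$.

By Lemma 3.2.1, except with probability $2^{-\ell}\le\delta/2$, some candidate has its profile within $8\eta$ of $P_f$. When Item 1 holds, this candidate satisfies Item 2. ∎

**Proof of Theorem 3.1:** Suppose that $G\in\mathcal{GP}_\Phi$, and apply Claim 3.3.1 to a legal partition $f$. By Item 2, the tester accepts with probability at least $1-\delta$.

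Now let $G$ be arbitrary, and suppose that Item 1 holds and the tester accepts. Then the profile of some candidate is within $12\eta$ of $\mathcal K$. By Claim 2.2.2, $G$ is within distance $36\eta\le\epsilon$ of $\mathcal{GP}_\Phi$. Hence a graph at distance more than $\epsilon$ is accepted with probability at most $\delta$.

The tester queries each of the $m$ pairs, and each of their endpoints against each of the $\ell T$ probes. This makes at most $m(2\ell T+1)$ queries, all chosen in advance. Since
$$m=O\!\left(\frac{kT+k^2+\log(1/\delta)}{\epsilon^2}\right)=O\!\left(\frac{k^2\log(1/\delta)}{\epsilon^4}\right),$$
the query bound follows.

Steps 1 and 2 take time $M\cdot\operatorname{poly}(m)=(2k)^{O(k/\epsilon^2)}\operatorname{polylog}(1/\delta)$. Step 3 makes at most $M$ closeness tests. In the rounded reading, each takes time $(2k)^{O(k^2)}\operatorname{polylog}(m)$ by Appendix A. ∎

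## 3.4 The Partitioning Algorithm

**Proof of Theorem 3.2:** Perform Steps 1 and 2 of Figure 3.2. Select any candidate $g$ for which $\hat P_g$ obeys $\Phi$ up to $3\epsilon/4$, and output $g(v)$ for every vertex $v$. If there is no such candidate, report failure.

Apply Claim 3.3.1 to a partition $f$ that obeys $\Phi$ up to $\epsilon/2$. Since $9\eta\le\epsilon/4$, Item 2 guarantees that a candidate is selected. By Item 1, the selected candidate obeys $\Phi$ up to $3\epsilon/4+\eta\le\epsilon$.

The value $g(v)$ is a function of $T$ adjacency bits and the $\log_2R=O(T)$ bits of $r_v$. We tabulate this function in a binary tree, in time $2^{O(T)}$. Each vertex is then placed in time $O(T)$, using its earlier seed if one has already been drawn. ∎

## 3.5 Various Comments

**Time in the strict reading.** Only the closeness test depends on the reading. It has at most $(m+1)^{2k^2}$ possible inputs, so its answers can be tabulated from $\Phi,\epsilon,\delta$ and $N$ before the graph is seen. Given this table, whose size does not depend on $N$, the time bound of Theorem 3.1 holds in the strict reading too.

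**Split vertices.** Suppose that legal partitions must obey $\Phi$ exactly but may split fewer than $k$ vertices. Putting each split vertex in a single part moves the profile by at most $2k/N$, and Claim 3.3.1 applies to the resulting partition. In Claim 2.2.2, do the same to $h$ before renaming the vertices. Then copy from $H$ the rows and columns of the split vertices, and equalize the edge counts among the other vertices. This reproduces the profile of the split partition exactly, at distance at most $3\alpha+10k/N$. Since $k/N\le\eta^2/2$, only the constants in the tester change.

**Special cases.** The general theorem has two-sided error. We do not reprove the one-sided testers for Bipartiteness and $k$-Colorability in [GGR96]. For Max-Cut alone, the methods of [BK26, BW26] use $O(\epsilon^{-4})$ queries, which is better than the $O(\epsilon^{-6})$ obtained here.

# Appendix A. Technical Appendix

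## A.1 Implementing the Closeness Test

We work in the rounded reading. Nothing in this appendix involves the input graph.

**Claim A.1** *If $N\ge k$, then every admissible distribution $Q$ is within $4k/N$ of a member of $\mathcal K$.*

**Proof:** Let $(a_1,\dots,a_k)$ be the distribution of the first coordinate of $Q$. Write $Q(i,j,1)=c_{ij}a_ia_j$ with $c_{ij}=c_{ji}\in[0,1]$. Choose non-negative integers $n_i$ with sum $N$ and $|n_i-a_iN|\le1$. Replacing each $a_i$ by $n_i/N$, while keeping the $c_{ij}$, gives a distribution $Q'$ with
$$\|Q-Q'\|\le\sum_i|a_i-n_i/N|\le k/N.$$

Form a graph with parts of sizes $n_i$. Put $\lfloor c_{ij}n_in_j\rfloor$ edges between parts $i<j$, and $\lfloor c_{ii}\binom{n_i}2\rfloor$ edges inside part $i$. The number of ones in block $(i,j)$ differs from $c_{ij}n_in_j$ by at most 1 if $i\ne j$, and by at most $n_i+2$ if $i=j$.

The profile is therefore within $(k^2+k+N)/N^2\le3k/N$ of $Q'$, and within $4k/N$ of $Q$. In particular, the partition is legal. ∎

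Conversely, every member of $\mathcal K$ is within $4k/N$ of an admissible distribution, by definition. For $N\ge2k/\eta^2$ we have $4k/N\le\eta$. So we obtain a valid closeness test by answering yes exactly when the input $\hat P$ is within $\rho=10\eta$ of an admissible distribution. The same question with $\rho=4k/N$ decides legality when $N$ is small.

The question is whether there are real numbers $Q(\omega)$ and $z_\omega$, for $\omega\in\Omega$, such that $Q$ is an admissible distribution and
$$-z_\omega\le Q(\omega)-\hat P(\omega)\le z_\omega\quad(\omega\in\Omega),\qquad\sum_\omega z_\omega\le2\rho .$$
This is a system of $O(k^2)$ equations and inequalities of degree at most 2 in $4k^2$ variables. After clearing denominators in each constraint, the coefficients have $O(\log m)$ bits.

By a theorem of Renegar [Ren92], solvability over the reals of $s$ polynomial equations and inequalities of degree at most $D\ge2$ in $n$ variables, with $L$-bit integer coefficients, can be decided in time $\operatorname{poly}(L)\cdot(sD)^{O(n)}$. Here this is $(2k)^{O(k^2)}\operatorname{polylog}(m)$, as required in the proof of Theorem 3.1.
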